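\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsthm,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\widetilde{\mathcal{T}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eb}{\overline{\eta}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pf}{\mathrm{Pf}}
\newcommand{\Rf}{\mathrm{Ref}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Finding many solutions by quantum backtracking:\\ query complexity and the extremal length of the solution tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
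\maketitle

\begin{abstract}
Quantum backtracking finds a marked leaf in an unknown tree with $\tO(\sqrt{T\eb})$ queries. Here $T$ bounds the size of the tree, and $\eb$ is the effective resistance of the \emph{solution tree} formed by the paths to the $k$ marked leaves. We ask whether this is the true cost for each individual solution tree, and what replaces the resistance when $j\le k$ solutions are wanted. The answer is the extremal length $\eb_j$ of the family of subtrees that join the root to $j$ solutions. It equals $\eb$ for $j=1$ and the number of edges of the solution tree for $j=k$.

We give a quantum algorithm that is told only $T$ and $j$ and finds $j$ solutions with $\sqrt{T\eb_j}\,\mathrm{polylog}(T)$ expected queries. Conversely, for every solution tree, every $j\le k$, and every $T$ at least $32$ times the size of the solution tree, $\Omega(\sqrt{T\eb_j})$ queries are necessary if the degrees of the surrounding tree are unrestricted. A version for binary trees holds for subdivided solution trees. For some solution trees, $\sqrt k$ solutions therefore cost no more than one, up to logarithmic factors. Our bounds count queries only, and not gates or space.
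\end{abstract}

\section{Introduction}

We study how many quantum queries are needed to find several marked vertices in a search tree that can only be explored locally. Such trees arise when backtracking is applied to a constraint satisfaction problem. The vertices are partial assignments, the marked leaves are solutions, and most branches are dead ends. Deleting the dead ends from a tree $\T$ leaves its \emph{solution tree} $\St$.

Jarret and Wan \cite{JW} showed that the cost of Montanaro's backtracking walk \cite{Mon} is governed by the electrical properties of $\St$. Their work and its successors \cite{Pid,AGJ} give a bound of $\tO(\sqrt{T\eb})$ for finding one solution. Here $T$ bounds the size of $\T$, $\eb$ is the effective resistance between the root and the leaves of $\St$, and $\tO$ hides powers of $\log T$. Further solutions are obtained in Ref.~\cite{JW} by unmarking the last one and starting again.

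These upper bounds see the solution tree only through resistances. We ask which invariant of the solution tree actually determines the cost. \emph{Fix $\St$, and let an adversary add dead ends until the tree has $T$ vertices. How many queries does it take to find $j$ of the $k$ solutions?}

For a set $Y$ of vertices, let $\Pa(Y)$ be the set of non-root vertices on the paths from the root $r$ to $Y$. Define
\begin{equation}\label{eq:def}
 \eb_j=\min_{\mathbf Y}\sum_{v\neq r}\Pr[v\in\Pa(\mathbf Y)]^2,
\end{equation}
where $\mathbf Y$ ranges over all random sets of exactly $j$ solutions. The sum is the expected number of edges shared by two independent copies of the random subtree. We show that the answer to the question is $\sqrt{T\eb_j}$, up to a power of $\log T$, once $T$ exceeds a constant multiple of the size of $\St$. Moreover, a single algorithm achieves this for all solution trees.

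For example, let $\St$ be a path of length $n/2$ followed by a complete binary tree of depth $n/2$. Then $\eb_j=\Theta(n+j^2/k)$. Our algorithm finds $\sqrt k=2^{n/4}$ solutions with $\tO(\sqrt{Tn})$ queries, which is the known bound for a single solution. The bound from repeated search is larger by a factor of $\sqrt k$. Even the bound $\sqrt{Tnj}$, suggested by Grover search for several items, would be larger by $k^{1/4}$.

The difficulty lies in irregular trees. Suppose that $j^{3/2}$ paths of length $j$ leave the root. One of them ends in a cluster of $j$ solutions, and each of the others ends in a single solution. Then $\eb_j\le 2j$, so the target is $\sqrt{Tj}$. The electrical flow barely distinguishes the special path, however, and $j$ searches along it give the bound $j^{3/4}\sqrt T$. We need to pass over isolated solutions in favour of clusters, at every scale and without knowing the tree. We do so with a hierarchy of randomised density tests. Random pruning then takes the place of the electrical flow.

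\subsection{Previous work}

Belovs \cite{Bel} related the detection of a marked vertex by a quantum walk to effective resistance. Montanaro \cite{Mon} used this to detect a marked vertex in an unknown tree of depth $n$ with $\bO(\sqrt{Tn})$ queries. Jarret and Wan tuned the walk by an estimate of the resistance and obtained the following.

\begin{thm}[\cite{JW}]
In a tree of bounded degree, a marked vertex can be found with bounded error using $\tO(\sqrt{T\eb_{\max}})$ queries, where $\eb_{\max}$ is the largest finite effective resistance of a subtree. All $k$ marked vertices can be found using $\tO(k\sqrt{Tn})$ queries.
\end{thm}

They leave open how much of the second bound can be saved by tracking the resistance as vertices are unmarked. Piddock replaced $\eb_{\max}$ by $\eb$, and Apers, Gily\'en and Jeffery \cite{AGJ} independently proved a similar result.

\begin{thm}[\cite{Pid}]
Given an upper bound $W$ on the total weight of a graph with $k\geq 2$ marked vertices, one of them can be found in $\bO(\sqrt{W\eb}\log^3k)$ quantum walk steps, where $\eb$ is the effective resistance from the start vertex to the marked set.
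\end{thm}

Later work develops the sampling of electrical flows \cite{AP,ARZ} and allows vertices of varying cost \cite{Vih}. Ambainis and Kokainis \cite{AK} replace $T$ by the number of vertices that classical backtracking visits before its first solution. These algorithms detect or return one solution. Unmarking cannot decrease resistance, so adding up the resistance bound over $j$ searches gives at least $j\sqrt{T\eb}$.

The lower bounds of which we are aware concern special graphs, in a model that charges for each local move. Aaronson and Ambainis \cite{AA} obtain $\Omega(\sqrt{Tn})$ for a bundle of paths. Li \cite{Li} has recently bounded local search on vertex-transitive graphs from below by an effective resistance. We know of no earlier query lower bound for a prescribed, arbitrary solution tree.

Several of our ingredients are borrowed. Duffin \cite{Duf} identified effective resistance with the extremal length of a family of paths. Equation~\eqref{eq:def} is the probabilistic form of extremal length for general families, due to Albin and Poggi-Corradini \cite{APC}. Our pruning follows Lyons's comparison between percolation and conductance on trees \cite{Lyo}, and our density tests count by subsampling, as in Ref.~\cite{Sto}. Lemma~\ref{lem:list} combines the usual witnesses for AND-OR formulas \cite{Rei} with the speedup of decision trees whose answers can be guessed \cite{LL,BT}; Ref.~\cite{Vih} gives a related weighted framework. The lower bound uses the recording viewpoint of Zhandry \cite{Zha}.

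\subsection{Main results}

The query model is specified in subsection~\ref{sec:setting}. Throughout, marked vertices are leaves.

\begin{thm}\label{thm:upper}
There is a quantum algorithm which, given $T$, $j$, and query access to a tree with at most $T$ vertices and at least $j$ marked leaves, returns $j$ distinct marked leaves. It never errs, and its expected number of queries is $\bO(\sqrt{T\eb_j}\,\log^{13/2}T)$.
\end{thm}

No bound on the degree is required. If $s_j$ is the least number of edges needed to join the root to $j$ solutions, then $\eb_j\le s_j$. In particular, $\tO(\sqrt{Ts_j})$ queries suffice, wherever the remaining solutions lie. For $j=1$ the theorem only recovers the known bound, with more logarithms. Note also that $\log T$ is of order $n$ in many backtracking problems, so the gain there appears when $j$ is large.

\begin{thm}\label{thm:lower}
Let $\St$ be any rooted tree with $k$ leaves and at least one edge, and let $1\le j\le k$.
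\begin{enumerate}
\item If $T\ge 32|V(\St)|$, then an algorithm that finds $j$ marked leaves with probability at least $2/3$ in every tree with solution tree $\St$ and at most $T$ vertices makes at least $\sqrt{T\eb_j}/60$ queries.
\item Suppose that $\St$ is obtained from a binary tree by subdividing each edge into $\lceil\log_2T\rceil$ edges, and that $T\ge256|V(\St)|$. Then $\Omega(\sqrt{T\eb_j/\log T})$ queries are needed even if the input tree is promised to be binary.
\end{enumerate}
\end{thm}

Here ``binary'' means that each vertex has at most two children. Some hypothesis is needed in the second part, since a binary tree can be searched to depth $n$ with $2^{n+1}$ queries however large $T$ is. For $j=1$, the first part shows that the effective resistance bound is tight, up to logarithms, for every solution tree.

\section{Preliminaries}

\subsection{Setting}\label{sec:setting}

A vertex is named by the sequence of branching decisions that leads to it. The root $r$ is the empty string, and a vertex $v$ with $d_v$ children has the children $v1,\dots,vd_v$. We put $f(v)=1$ if $v$ is marked and $f(v)=0$ otherwise. The root is unmarked, and marked vertices have no children.

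A query at a string $v$ returns $(f(v),d_v)$ if $v\in\T$, and $\bot$ otherwise. Queries may be made in superposition. We only consider strings whose length and letters are less than $T$, so the input is a finite table. Operations that do not depend on the input are free.

\subsection{Notation}

\begin{itemize}
\item $\ell_v$ is the depth of $v$, and $n$ is the depth of $\T$.
\item $\M$ is the set of marked vertices, which we also call solutions, and $k=|\M|$.
\item For $Y\subseteq\M$, $Y(v)$ is the set of elements of $Y$ in the subtree rooted at $v$.
\item $\Pa(v)=\Pa(\{v\})$, and $s=|\Pa(\M)|$ is the number of edges of $\St$.
\item $\mu_v=\Pr[v\in\Pa(\mathbf Y)]$ for an optimal $\mathbf Y$ in Eq.~\eqref{eq:def}, so that $\eb_j=\sum_{v\ne r}\mu_v^2$.
\item $b=\lceil\log_2T\rceil+10$, $g=2b$, and $B=2g+1$.
\end{itemize}

\subsection{The adversary bound}

Our only quantum tool is the following theorem.

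\begin{thm}[\cite{LMRSS}]\label{thm:adv}
Let $\mathcal D$ be a set of tables $x=(x_q)_q$ over a finite alphabet, with a common finite index set, and let $F$ be a function on $\mathcal D$. Suppose that there are vectors $\alpha_{x,q},\beta_{x,q}$ such that, for all $x,y\in\mathcal D$,
\[
 \sum_{q:\,x_q\ne y_q}\langle\alpha_{x,q},\beta_{y,q}\rangle=\begin{cases}1&F(x)\ne F(y),\\0&F(x)=F(y),\end{cases}
 \qquad \sum_q\|\alpha_{x,q}\|^2\le A,\qquad\sum_q\|\beta_{x,q}\|^2\le A.
\]
Then $F$ can be computed on $\mathcal D$ with error at most $1/3$ using $\bO(A)$ queries.
\end{thm}

\subsection{Search programs}\label{sec:programs}

We package Theorem~\ref{thm:adv} so that the rest of the upper bound is classical. A \emph{search program} is a finite rooted ordered tree, independent of the input, with four kinds of nodes.
\begin{itemize}
\item A \emph{query node} has a string to be queried, a weight $w>0$, and one child per possible answer.
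\item A \emph{choice node} has any number of children, possibly none.
\item A \emph{gate} has one child and carries its own copy of a smaller search program.
\item An \emph{output} has no children.
\end{itemize}
An input $x$ \emph{reaches} a node if the path to that node follows the answer given by $x$ at every query node and passes only through open gates. A gate is \emph{open} if $x$ reaches an output of the program that it carries, and \emph{closed} otherwise.

We define two sets of query nodes recursively.
\begin{itemize}
\item Let $X$ be part of the path to a reached output. Its \emph{proof} $\Pf_x(X)$ consists of the query nodes in $X$ and, for each gate in $X$, the proof of the path to the first reached output of that gate's program.
\item Let $X$ be any set of reached nodes. Its \emph{refutation} $\Rf_x(X)$ consists of the query nodes in $X$ and, for each closed gate in $X$, the refutation of the set of all reached nodes of that gate's program. We call the latter the refutation of the gate.
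\end{itemize}

List the reached nodes in depth-first preorder, and cut the list after every output. We call the pieces that end in an output \emph{legs}. The \emph{weight} of a leg is the sum of $w$ over its refutation. Its \emph{resistance} is the sum of $1/w$ over $\Pf_x(X)$, where $X$ consists of the nodes of the leg on the path to its output.

\begin{lemma}\label{lem:list}
Fix a search program, a starting point (the beginning of the list, or an output), an integer $t\ge1$, and numbers $R,W>0$ with $RW\ge1$. There is a quantum algorithm that makes $\bO(\sqrt{RW})$ queries on every input and has the following property. Suppose that the input reaches the starting point, and that the next $t$ legs exist and have total resistance at most $R$ and total weight at most $W$. Then the algorithm returns the outputs of these legs with probability at least $2/3$.
\end{lemma}

The proof is in Appendix~\ref{app:list}. As an illustration, plain depth-first search of $\T$ with unit weights has total resistance $s+1$ and total weight at most $T$. Given $k$ and $s$, all solutions can therefore be listed with $\bO(\sqrt{Ts})$ queries.

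\section{Algorithms}\label{sec:algs}

Algorithm~\ref{alg:batch} finds a batch of about $j/\log T$ solutions. It restricts attention to solutions that lie in dense clusters, finds one of them in a randomly pruned tree, and lists its successors in the unpruned tree. It takes a guess $\eta\ge1/T$ for $16b^2\eb_j$ and a guess $K\geq1$ for the number of useful solutions. From these we set
\begin{equation}\label{eq:params}
 L=\frac{4\eta K}{j},\qquad \theta=\frac{bgL}{j},\qquad t=\Big\lceil\frac{j}{200b}\Big\rceil.
\end{equation}
Solutions deeper than $L$ are ignored. Roughly, $\theta$ is the number of edges that we are willing to traverse per solution.

\paragraph{Blocks.}
A \emph{block of level} $i\ge0$ is an interval of integers $I=[aB^i,(a+1)B^i)$ with integer $a\ge2$. Its \emph{anchor depth} is $\anc(I)=(a-1)B^i\ge B^i$. We add a root block $*=[0,\infty)$, which has no level, and put $\anc(*)=0$. The blocks form a tree under inclusion, and anchor depths strictly increase from parent to child. A depth $\ell$ lies in a block of level $i$ if and only if $\ell\ge2B^i$.

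\paragraph{The program $\mathsf{Dense}$.}
For each level $i$, draw independent random sets $H_{i,1},\dots,H_{i,g}$. Each contains each string independently with probability $\min\{1,\theta/B^i\}$.

The program moves between \emph{states} $(v,I)$, in which $v$ is the current vertex and $I$ is a commitment about the depth of the solution sought. It starts at $(r,*)$. In state $(v,I)$ it queries $v$, with weight $1$. It stops if the answer is $\bot$, and otherwise chooses among the following options, taken in a fixed order.
\begin{enumerate}
\item[(a)] Output $v$, provided that $f(v)=1$ and $I$ is the smallest block containing $\ell_v$.
\item[(b)] Move to $(c,I)$ for a child $c$ of $v$, provided that $\ell_c\le\min\{L,\sup I\}$.
\item[(c)] For a child $J$ of $I$ with $\anc(J)=\ell_v$, pass through $g$ consecutive gates and move to $(v,J)$.
\end{enumerate}
A state $(v,J)$ entered by option (c) is a \emph{cell}, and its level is that of $J$. For a cell of level $i$, the $\gamma$-th gate carries the part of $\mathsf{Dense}$ that starts at the state $(v,J)$, with all outputs outside $H_{i,\gamma}$ removed. That part contains only gates of lower levels, so the definition is not circular.

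A cell is \emph{open} if all its gates are open, and \emph{closed} otherwise. The gates are designed to open when the cell holds roughly $B^i/\theta$ or more solutions that pass the tests of all lower levels.

\paragraph{The program $\mathsf{Pruned}$.}
Put $p_0=1$ and $p_\ell=\min\{1,\eta/\ell\}$ for $\ell\ge1$. Keep each nonempty string $v$ with probability $p_{\ell_v}/p_{\ell_v-1}$. A string \emph{survives} if all its nonempty prefixes, including itself, are kept. This has probability $p_{\ell_v}$.

A surviving string $v$ with $\ell_v\le L$ is \emph{selected} with probability $1/(4Kp_{\ell_v})$, which is at most $1$ by Eq.~\eqref{eq:params}. All these coins are independent of each other and of the sets $H_{i,\gamma}$. Overall, each string of length at most $L$ is selected with probability exactly $1/(4K)$.

We obtain $\mathsf{Pruned}$ from $\mathsf{Dense}$ by allowing (a) only for selected $v$, and (b) only for surviving $c$. The programs carried by the gates are not pruned. We also change the weights. Outside the gates, the query in state $(v,I)$ gets weight $\max\{1,\ell_v\}$. Every query inside the gates of a cell $(u,J)$ of $\mathsf{Pruned}$, at any depth of nesting, gets weight $\ell_u$.

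\begin{alg}[Find a batch of solutions, \textbf{\textit{Batch}}$(j,\eta,K)$]\label{alg:batch}\leavevmode
\begin{enumerate}
\item Make the random choices that define $\mathsf{Dense}$ and $\mathsf{Pruned}$.
\item Use Lemma~\ref{lem:list} with $R_1=13b^2$ and $W_1=600bT\eta$ to find the first reached output $o$ of $\mathsf{Pruned}$. If no output node is returned, return $\emptyset$.
\item If $t>1$, use Lemma~\ref{lem:list} with $R_2=121b^4L$ and $W_2=100bTj/K$ to find the $t-1$ reached outputs of $\mathsf{Dense}$ that follow $o$.
\item Query the at most $t$ strings obtained, and return those that are marked vertices.
\end{enumerate}
\end{alg}

Algorithm~\ref{alg:main} supplies the guesses and collects the batches.

\begin{alg}[Find $j$ solutions]\label{alg:main}\leavevmode
\begin{enumerate}
\item Set $Y\gets\emptyset$ and $\eta\gets1/T$.
\item Repeat the following $10^5b^3$ times.
\begin{enumerate}
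\item Draw $K$ uniformly from $\{2^0,2^1,\dots,2^{b-1}\}$.
\item Run \textbf{\textit{Batch}}$(j-|Y|,\eta,K)$, treating the vertices of $Y$ as unmarked.
\item Add the result to $Y$. If $|Y|=j$, return $Y$.
\end{enumerate}
\item Double $\eta$ and go to Step 2.
\end{enumerate}
\end{alg}

\section{Analysis}

Subsection~\ref{sec:sizes} bounds the cost of the gates, and subsection~\ref{sec:dense} identifies solutions that pass them. Subsections~\ref{sec:batch} and~\ref{sec:main} treat the two algorithms. The facts about $\eb_j$ that we need are proved in Section~\ref{sec:eta}.

\subsection{The cost of the gates}\label{sec:sizes}

Let $\U$ be the tree of states that $\mathsf{Dense}$ would reach on the input $\T$ if all gates were open. Let $\U(C)$ be its subtree at a cell $C$.

A state $(v,I)$ occurs at most once in $\U$, since it is entered by (c) if $\ell_v=\anc(I)>0$ and by (b) if $\ell_v>\anc(I)$. It can occur only if $\anc(I)\le\ell_v\le\sup I$. For a given $v$, this allows at most two blocks of each level, and it requires $B^i<T$. Hence fewer than $b$ levels occur, and
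\begin{equation}\label{eq:U}
 |\U|\le2bT.
\end{equation}

Each solution $m$ with $\ell_m\le L$ is output by exactly one state of $\U$. The path to that state enters exactly one cell of each level $i$ with $2B^i\le\ell_m$, in decreasing order of level. We call $m$ a \emph{member} of these cells. Thus the members of $(u,I)$ are the solutions below $u$ whose depth lies in $I$ and is at most $L$.

\begin{lemma}\label{lem:sizes}\leavevmode
\begin{enumerate}
\item Consider a path to a reached output, either in the program that starts at a cell of level $i$, or from $(r,*)$ to a solution of depth less than $2B^i$. Its proof has at most $6B^i$ nodes.
\item The refutation of a closed gate of a cell $C$ has at most $|\U(C)|$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are by induction on the level.

In the first part, the path visits at most $2B^i$ vertices of $\T$. After its first state it enters at most one cell of each level below $i$, and no others. It therefore has at most $2B^i+i\le3B^i$ states. Including the proofs of its gates gives at most
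\[
 3B^i+g\sum_{i'<i}6B^{i'}\le3B^i+\frac{6gB^i}{B-1}=6B^i.
\]

In the second part, the refutation contains one query for each state of $\U(C)$ that the gate's program reaches. For each closed cell $C'$ at which that program is stopped, it also contains the refutation of one gate, namely the first closed gate of $C'$. This has at most $|\U(C')|$ nodes by induction. The subtrees $\U(C')$ are disjoint and contain no reached state, so the total is at most $|\U(C)|$.
\end{proof}

Neither bound loses a factor per level of nesting. This is what keeps the total overhead polylogarithmic.

\subsection{The solutions that pass the gates}\label{sec:dense}

Let $G$ be the set of solutions at the reached outputs of $\mathsf{Dense}$, in depth-first order. These are the solutions of depth at most $L$ all of whose cells are open. The members of any one cell that lie in $G$ are consecutive in this order.

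For a cell $C$ of level $i$, let $G(C)$ be the set of its members all of whose cells of level below $i$ are open. Let $\mathcal A$ be the event that, for every $i$ and every cell $C$ of level $i$,
\[
 |G(C)|\le\frac{B^i}{2\theta}\ \Longrightarrow\ C\text{ is closed},\qquad\quad
 |G(C)|\ge\frac{gB^i}{\theta}\ \Longrightarrow\ C\text{ is open}.
\]

\begin{lemma}\label{lem:A}
We have $\Pr[\mathcal A]\ge 1-10^{-3}$. On $\mathcal A$, a cell of level $i$ with a member in $G$ has more than $B^i/(2\theta)$ members in $G$.
\end{lemma}

\begin{proof}
The set $G(C)$ is independent of $H_{i,1},\dots,H_{i,g}$. Under the first hypothesis, the gates of $C$ are independently open with probability at most $1/2$ each. Under the second, each is closed with probability at most $e^{-g}$. By Eq.~\eqref{eq:U} and $b\ge11$, the event $\mathcal A$ fails with probability at most
\[
 2bT\cdot g2^{-g}\le4b^2\,2^{-b-10}<10^{-3}.
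\]
If $C$ has a member in $G$, then $C$ and all cells above it are open. Hence $G(C)\subseteq G$, and on $\mathcal A$ we have $|G(C)|>B^i/(2\theta)$.
\end{proof}

So $G$ is dense at every scale. To see that $G$ is also large, we use the following consequence of Eq.~\eqref{eq:def}, proved in Section~\ref{sec:eta}.

\begin{lemma}\label{lem:structure}
If $\eta\ge16b^2\eb_j$, then there is a set $M_1\subseteq\M$ of size $k_1\ge j/(4b)$ such that
\[
 |\Pa(M_1)|\le\frac{\eta k_1^2}{j^2}\qquad\text{and}\qquad\sum_{v\ne r}|M_1(v)|^2\le\eta k_1^2.
\]
\end{lemma}

Fix such a set. We call the guesses \emph{good} if $\eta\ge16b^2\eb_j$ and $k_1\le K<2k_1$. For good guesses,
\begin{equation}\label{eq:price}
 k_1\le|\Pa(M_1)|\le\frac{k_1L}{4j},\qquad\text{and in particular}\quad L\ge j.
\end{equation}

\begin{lemma}\label{lem:core}
For good guesses there is a set $M_2\subseteq M_1$, independent of the random choices, such that $|M_2|\ge k_1/2$, and $M_2\subseteq G$ on $\mathcal A$.
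\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:structure},
\[
 \sum_{m\in M_1}\ell_m=\sum_{v\in\Pa(M_1)}|M_1(v)|\le\frac{\eta k_1^2}{j}\le\frac{k_1L}{4}.
\]
Delete the at most $k_1/4$ elements of $M_1$ deeper than $L$. Then, for $i=0,1,\dots$ in turn, delete the remaining members of every cell of level $i$ that has fewer than $gB^i/\theta$ remaining members. Let $M_2$ be what is left.

Suppose that a cell $(u,I)$ of level $i$ has a member $m\in M_1$. Assign to it the first $B^i$ vertices after $u$ on the path to $m$. These exist because $\ell_m\ge\anc(I)+B^i$. Given the level, any one of them determines the cell: its depth determines $I$, and $u$ is its ancestor at depth $\anc(I)$. So at most $|\Pa(M_1)|/B^i$ cells of level $i$ meet $M_1$. By Eqs.~\eqref{eq:params} and~\eqref{eq:price}, all levels together delete at most $bg|\Pa(M_1)|/\theta\le k_1/4$ elements.

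Now assume $\mathcal A$. We claim that every element remaining after round $i$ has all its cells of level at most $i$ open. Let $C$ be a cell of level $i$ that has remaining members after round $i$. It had at least $gB^i/\theta$ of them before the round, and by induction they lie in $G(C)$. Hence $C$ is open. This proves the claim, and so $M_2\subseteq G$.
\end{proof}

\subsection{Algorithm \ref{alg:batch}}\label{sec:batch}

\begin{prop}\label{prop:batch}
For any $\eta\ge1/T$ and $K\geq1$, Algorithm~\ref{alg:batch} makes $\bO(b^{5/2}\sqrt{T\eta}+j)$ queries. For good guesses, it returns $t$ distinct solutions with probability at least $1/100$.
\end{prop}

The query bound holds because $R_1W_1=\bO(b^3T\eta)$ and $R_2W_2=\bO(b^5T\eta)$. For the rest of this subsection, assume that the guesses are good.

\subsubsection{Finding the first solution}

Let $X$ be the number of selected elements of $M_2$. Then $\Ex X=|M_2|/(4K)\ge1/16$. Let $m\ne m'$ be elements of $M_2$ whose last common ancestor has depth $\ell$. Both are selected with probability
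\[
 \frac{1}{(4K)^2p_\ell}\le\frac{1+\ell/\eta}{(4K)^2}.
\]
The sum of $\ell$ over all such ordered pairs is at most $\sum_{v\ne r}|M_2(v)|^2\le\eta k_1^2\le4\eta|M_2|^2$. Therefore $\Ex X^2\le\Ex X+5(\Ex X)^2$, and
\begin{equation}\label{eq:survive}
 \Pr[X>0]\ge\frac{(\Ex X)^2}{\Ex X^2}\ge\frac1{21}.
\end{equation}
The reached outputs of $\mathsf{Pruned}$ are exactly the selected elements of $G$. By Lemma~\ref{lem:core}, there is at least one if $X>0$ and $\mathcal A$ holds.

Next consider the resistance of the first leg of $\mathsf{Pruned}$. The initial state and the states entered by (b) contribute at most $1+\sum_{1\le\ell<T}1/\ell\le b$. The cells contribute at most $b$. By Lemma~\ref{lem:sizes}, the gates of a cell $(u,I)$ of level $i$ contribute at most $6gB^i/\ell_u\le6g$. The resistance is thus always at most $2b+6gb\le R_1$.

To bound the weight, condition on the sets $H_{i,\gamma}$, and associate a vertex $u$ with each state $(v,I)$ of $\U$ as follows. If there is a closed cell at or above the state, let $u$ be the vertex of the highest such cell. Otherwise let $u=v$. Charge the state $\max\{1,\ell_u\}$ if $u$ survives, and $0$ if not.

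By the second part of Lemma~\ref{lem:sizes}, these charges pay for the refutation of all reached nodes of $\mathsf{Pruned}$. The initial state is charged $1$. Every other state has $u\ne r$, and its expected charge is $\ell_up_{\ell_u}\le\eta$. The expected total is at most $1+2bT\eta\le3bT\eta$. By Markov's inequality,
\begin{equation}\label{eq:bad1}
 \Pr[\text{the first leg of $\mathsf{Pruned}$ exists and has weight above }W_1]\le\frac1{200}.
\end{equation}

\subsubsection{Listing its successors}

We first show that, on $\mathcal A$, any $t-1$ consecutive legs of $\mathsf{Dense}$ that follow an output have total resistance at most $R_2$.

Consider the leg between consecutive elements $m$ and $m'$ of $G$. Say that it \emph{enters} a cell if $m'$ is a member of that cell and $m$ is not. Let $i\ge0$ be least such that the leg enters no cell of level $i$ or higher. Then either $m$ and $m'$ share a cell of level $i$, or $\ell_{m'}<2B^i$. In the first case, the part of the path to $m'$ that belongs to the leg lies below the shared cell. In both cases, Lemma~\ref{lem:sizes} bounds the resistance by $6B^i$. If $i\geq1$, the leg enters a cell of level $i-1$. So it suffices to charge $6$ for each leg, and $6B^{i'+1}$ for each entry into a cell of level $i'$.

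Among the cells of level $i'$ entered during the $t-1$ legs, all except possibly the last have all their members in $G$ listed during those legs. By Lemma~\ref{lem:A}, there are at most $1+2\theta t/B^{i'}$ such cells. Only levels with $2B^{i'}\le L$ occur. Using $t\le j\le L$ and $\theta t\le2b^2L$, the total resistance is at most
\[
 6t+6B\sum_{i'}\big(B^{i'}+2\theta t\big)\le6L+6B(L+4b^3L)\le121b^4L=R_2.
\]

We turn to the weight, and again condition on the sets $H_{i,\gamma}$. By Lemma~\ref{lem:sizes}, all legs of $\mathsf{Dense}$ together have weight at most $|\U|\le2bT$. For $m\in G$, let $W(m)$ be the total weight of the next $t-1$ legs, or of as many as exist. Each leg is counted for fewer than $t$ values of $m$, so $\sum_{m\in G}W(m)\le2bTj$. The expected sum of $W(m)$ over the \emph{selected} $m\in G$ is therefore at most $bTj/(2K)$. Hence
\begin{equation}\label{eq:bad2}
 \Pr[\text{some selected $m\in G$ has }W(m)>W_2]\le\frac1{200}.
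\end{equation}
Finally, $K\ge k_1\geq j/(4b)$ gives
\begin{equation}\label{eq:bad3}
 \Pr[\text{one of the last $t-1$ elements of $G$ is selected}]\le\frac{t-1}{4K}\le\frac1{200}.
\end{equation}

\subsubsection{Success probability}

Suppose that $X>0$, that $\mathcal A$ holds, and that none of the events in Eqs.~\eqref{eq:bad1}--\eqref{eq:bad3} occurs. By Eq.~\eqref{eq:survive} and Lemma~\ref{lem:A}, this has probability at least
\[
 \frac1{21}-\frac1{1000}-\frac3{200}>0.03.
\]
The hypothesis of Lemma~\ref{lem:list} then holds in Step 2. If Step 2 succeeds, it returns a selected element of $G$, so the hypothesis also holds in Step 3. Both steps succeed with probability at least $4/9$. Since $0.03\cdot4/9>1/100$, Proposition~\ref{prop:batch} follows. \qed

\subsection{Algorithm \ref{alg:main}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every vertex added to $Y$ has been checked, so the output is always correct.

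Call one execution of Step 2 a stage, and consider a stage with $\eta\ge16b^2\eb_j$. Whatever $Y$ is, the remaining problem has extremal length at most $\eb_j$, by part~\ref{it:unmark} of Theorem~\ref{thm:props}. So in each call to \textbf{\textit{Batch}}, one of the $b$ values of $K$ makes the guesses good. By Proposition~\ref{prop:batch}, the call succeeds with probability at least $1/(100b)$, conditioned on the past.

A success multiplies $j-|Y|$ by at most $1-1/(200b)$. As $\ln j<b$, at most $200b^2$ successes are needed. They take at most $2\cdot10^4b^3$ calls in expectation. By Markov's inequality, the algorithm returns during the stage with probability at least $3/4$.

A stage costs $\bO(b^{11/2}\sqrt{T\eta}+b^3j)$ queries. Part~\ref{it:range} of Theorem~\ref{thm:props} gives $j^2/T\le\eb_j\le T$. Hence the first stage with $\eta\ge16b^2\eb_j$ has $\eta\le32b^2\eb_j$, and it is preceded by $\bO(b)$ stages. From then on, the cost bound grows by a factor of at most $\sqrt2$ per stage, while the probability of continuing falls by a factor of at least $4$. The expected total is
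\[
 \bO\big(b^{13/2}\sqrt{T\eb_j}+b^4j\big)=\bO\big(b^{13/2}\sqrt{T\eb_j}\big).\qedhere
\]
\end{proof}

\section{Optimality of the algorithm: hiding a solution tree}\label{sec:lower}

We hide each edge of $\St$ in its own instance of unstructured search. Fix an integer $N_v\ge16$ for each non-root vertex $v$ of $\St$. For $z=(z_v)_v$ with $z_v\in\{1,\dots,N_v\}$, build a tree $\T_z$ containing a copy of $\St$ as follows. The copy of a vertex $u$ has one group of $N_c$ consecutive children for each child $c$ of $u$ in $\St$. Child number $z_c$ of that group is the copy of $c$, and the others are unmarked leaves. The copies of the leaves of $\St$ are marked.

Thus $\T_z$ has $1+\sum_vN_v$ vertices and solution tree $\St$. The trees $\T_z$ differ only in the order of children.

\begin{lemma}\label{lem:record}
Let $\Lambda$ be the minimum of $\sum_{v\in\Pa(Y)}\sqrt{N_v}$ over all sets $Y$ of $j$ leaves of $\St$. An algorithm that finds $j$ marked vertices of $\T_z$ with probability at least $2/3$, for uniformly random $z$, makes at least $\Lambda/41$ queries.
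\end{lemma}

\begin{proof}
Keep each $z_v$ in a register $\mathbb C^{N_v}$, initially in the uniform superposition, and control the queries on these registers. Defer all measurements to the end. For $u\ne r$, let $Z_u$ be the projector onto the states in which the registers of $u$ and of all its descendants are uniform. We measure progress by
\[
 \Phi=\sum_{u\ne r}\sqrt{N_u}\,(I-Z_u).
\]
Its expectation is initially $0$, and only queries can change it.

\emph{One query.} Read a string $\sigma$ from left to right. Each letter specifies a group and a position in that group. If some letter is out of range, then $\sigma$ is never a vertex. Otherwise $\sigma$ specifies a vertex $v$ of $\St$ and a position $y_u$ for each $u\in\Pa(v)$. It names the copy of $v$ if and only if $z_u=y_u$ for all these $u$. Let $\Pi_\sigma$ be the projector onto this event.

If $u\notin\Pa(v)$, then $Z_u$ and $\Pi_\sigma$ act on disjoint registers and commute. List $\Pa(v)$ from the bottom as $v=u_1,u_2,\dots$. Both $Z_{u_a}$ and $\Pi_\sigma$ act on the registers of $u_1,\dots,u_a$, so $\|Z_{u_a}\Pi_\sigma\|=(N_{u_1}\cdots N_{u_a})^{-1/2}$. Therefore
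\[
 \|[\Phi,\Pi_\sigma]\|\le2\sum_{a\ge1}\sqrt{N_{u_a}}\,\|Z_{u_a}\Pi_\sigma\|\le2\sum_{a\ge1}4^{-(a-1)}=\frac83.
\]

The answer to a query at the empty string, or at a string out of range, does not depend on $z$. For any other $\sigma$, let $\sigma'$ be $\sigma$ without its last letter. There are three possible answers: $\sigma$ is a copy, or $\sigma'$ is a copy and $\sigma$ is an unmarked leaf, or $\sigma$ is not a vertex. So on the subspace in which $\sigma$ is queried, the oracle has the form
\[
 U_0\otimes I+(U_1-U_0)\otimes\Pi_{\sigma'}+(U_2-U_1)\otimes\Pi_\sigma
\]
for unitaries $U_0,U_1,U_2$ on the answer register. Its commutator with $\Phi$ has norm at most $32/3<11$. After $Q$ queries, the final state $\ket\psi$ thus satisfies $\bra\psi\Phi\ket\psi\le11Q$.

\emph{The output.} Write $\ket\psi=\sum_o\ket{\psi_o}$ according to the value $o$ of the output register. Let $\Pi_o$ project onto the $z$ for which $o$ is correct. If $\Pi_o\ne0$, then $o$ specifies a set $Y$ of $j$ leaves of $\St$, and $\Pi_o$ fixes $z_u$ for every $u\in\Pa(Y)$. For each such $u$ we have $\|\Pi_oZ_u\|\le1/4$, and so
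\[
 \|\Pi_o\psi_o\|^2\le\Big(\tfrac14\|\psi_o\|+\|(I-Z_u)\psi_o\|\Big)^2\le\tfrac18\|\psi_o\|^2+2\|(I-Z_u)\psi_o\|^2.
\]
Average over $u\in\Pa(Y)$ with weights $\sqrt{N_u}$, whose sum is at least $\Lambda$. This gives
\[
 \|\Pi_o\psi_o\|^2\le\tfrac18\|\psi_o\|^2+\tfrac2\Lambda\bra{\psi_o}\Phi\ket{\psi_o},
\]
which also holds when $\Pi_o=0$. Summing over $o$ yields $2/3\le1/8+22Q/\Lambda$, and hence $Q\ge\Lambda/41$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, take
\[
 N_v=\max\Big\{16,\Big\lceil\frac{T\mu_v^2}{2\eb_j}\Big\rceil\Big\}.
\]
Then $\T_z$ has at most $1+T/2+16s\le T$ vertices. By part~\ref{it:dual} of Theorem~\ref{thm:props}, $\Lambda\ge\sqrt{T/(2\eb_j)}\cdot\eb_j$. Lemma~\ref{lem:record} gives the claim, since $41\sqrt2<60$.

For the second part, let $a=\lceil\log_2T\rceil$, and let $S$ be the tree before subdivision. By Eq.~\eqref{eq:def}, the extremal length of $S$ is $\eb_j/a$. Choose the $N_v$ as above for the tree $S$ and the budget $T/8$, and round them up to powers of two. Then $\sum_vN_v\le T/4$ and $\Lambda\ge\sqrt{T\eb_j/(16a)}$.

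For each child $c$ of a vertex $u$ of $S$, give the copy of $u$ a single child, which roots a complete binary tree with $N_c$ leaves. These leaves are at distance $1+\log_2N_c<a$ from the copy of $u$. Extend leaf number $z_c$ by a path that ends, at distance $a$ from the copy of $u$, in the copy of $c$. The resulting tree is binary, has solution tree $\St$, and has at most $2\sum_vN_v+|V(\St)|\le T$ vertices.

As before, the answer to any query depends on $z$ only through two events $\Pi_{\sigma'}$ and $\Pi_\sigma$, and the name of a marked vertex determines the $z_u$ along its path. The proof of Lemma~\ref{lem:record} therefore applies unchanged.
\end{proof}

For $j=1$, we have $\mu_v^2/\eb=\kappa_v^2$, where $\kappa$ is the amplitude function of Jarret and Wan's flow state. The amplitudes that guide their walk thus also tell the adversary where to put the dead ends. Their condition that $\kappa$ has the same sum along every root-to-solution path says that the adversary leaves no path cheaper than another.

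\section{The extremal length of trees and the parameter $\eb_j$}\label{sec:eta}

This section collects the combinatorial facts used above. It does not depend on the preceding results.

\begin{thm}\label{thm:props}
Let $1\le j\le k$.
\begin{enumerate}
\item\label{it:ends} $\eb_1=\eb$ and $\eb_k=s$.
\item\label{it:range} $j^2/k\le\eb_j\le s_j\le\min\{s,jn\}$.
\item\label{it:dual} $\sum_{v\in\Pa(Y)}\mu_v\ge\eb_j$ for every set $Y$ of $j$ solutions.
\item\label{it:unmark} If any $i<j$ solutions are unmarked, then $\eb_{j-i}$ of the new tree is at most $\eb_j$ of the old one.
\item\label{it:sym} Suppose that vertices of $\St$ of equal depth have equally many children in $\St$. Then $\eb_j$ is within a factor of $2$ of $\eb+j^2s/k^2$.
\end{enumerate}
\end{thm}

\begin{proof}
(\ref{it:ends}) For $j=1$, the vectors $(\Pr[v\in\Pa(\mathbf Y)])_v$ are exactly the nonnegative unit flows from $r$ to $\M$, and Eq.~\eqref{eq:def} minimises their energy. The electrical flow is one of them and has the least energy, namely $\eb$. For $j=k$, the only choice is $\mathbf Y=\M$.

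(\ref{it:range}) We have $\sum_{m\in\M}\mu_m=j$, so the Cauchy--Schwarz inequality gives the lower bound. The upper bound comes from a deterministic $\mathbf Y$.

(\ref{it:dual}) The vector $\mu$ is the point of least norm in the convex hull of the indicator vectors $\mathbf 1_{\Pa(Y)}$. Hence $\langle\mu,\mathbf 1_{\Pa(Y)}-\mu\rangle\ge0$ for each $Y$.

(\ref{it:unmark}) An optimal $\mathbf Y$ always contains $j-i$ vertices that are still marked. Keeping only these increases none of the probabilities in Eq.~\eqref{eq:def}.

(\ref{it:sym}) Let $\St$ have $k_\ell$ vertices at depth $\ell\ge1$, so that $\eb=\sum_\ell1/k_\ell$ and $s=\sum_\ell k_\ell$. Each $\Pa(Y)$ with $|Y|=j$ contains at least $\max\{1,jk_\ell/k\}$ vertices of depth $\ell$. By the Cauchy--Schwarz inequality, this depth contributes at least $\max\{1/k_\ell,\,j^2k_\ell/k^2\}$ to $\eb_j$.

For the upper bound, arrange the leaves cyclically in depth-first order, and take $j$ consecutive leaves from a uniformly random start. A vertex of depth $\ell$ is used with probability at most $1/k_\ell+j/k$. So this depth contributes at most $2(1/k_\ell+j^2k_\ell/k^2)$.
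\end{proof}

Part~\ref{it:sym} gives the first example of the introduction. It remains to prove Lemma~\ref{lem:structure}. The two lower bounds on $\mu_v$ in the proof are familiar from linear programs for the covering Steiner problem \cite{KRS}.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The solutions with $\mu_m<1/(2T)$ contribute at most $1/2\le j/2$ to $\sum_m\mu_m=j$. The others fall into at most $b$ classes of the form $\{m:\tau\le\mu_m<2\tau\}$, where $\tau\le1$ is a power of two. One class $M_1$ contributes at least $j/(2b)$. Its size $k_1$ satisfies $\tau k_1\ge j/(4b)$, and in particular $k_1\ge j/(4b)$.

Let $v\in\Pa(M_1)$. Then $\mu_v\ge\tau$, since $v\in\Pa(\mathbf Y)$ whenever $\mathbf Y$ contains a solution in the subtree of $v$. Also, $|\mathbf Y(v)|$ is at most $j$, and it vanishes unless $v\in\Pa(\mathbf Y)$. Hence
\[
 j\mu_v\ge\Ex|\mathbf Y(v)|=\sum_{m\in\M(v)}\mu_m\ge\tau|M_1(v)|.
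\]
Squaring these two bounds and summing over $v$ gives
\[
 |\Pa(M_1)|\le\frac{\eb_j}{\tau^2}\le\frac{16b^2\eb_jk_1^2}{j^2},\qquad
 \sum_{v\ne r}|M_1(v)|^2\le\frac{j^2\eb_j}{\tau^2}\le16b^2\eb_jk_1^2.\qedhere
\]
\end{proof}

\section{Future directions}

Our upper bound passes through the adversary bound and uses fully independent random sets. We have not shown that it can be achieved with a comparable number of gates, or in small space. We also do not know whether the logarithmic factors can be removed for general $j$. Some of them may be a real cost of not knowing the solution tree.

When the degree is bounded, Theorem~\ref{thm:upper} still applies, but we match it only for subdivided solution trees. The adversary then needs depth in which to hide each edge. It remains open which invariant replaces $\eb_j$ when the solution tree branches too quickly to allow this.

Finally, the proof of Theorem~\ref{thm:lower} works for any family of acceptable sets of solutions, with the extremal length of that family in place of $\eb_j$. One could ask, for instance, for one solution of each of several colours. For which families does a single algorithm attain this lower bound?

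\appendix

\section{Proof of Lemma \ref{lem:list}}\label{app:list}

Say that two inputs \emph{disagree} at a query node if they answer its query differently. We begin with a version of the fact that a proof and a refutation of a formula meet in exactly one leaf.

\begin{lemma}\label{lem:one}
Let $x$ and $y$ both reach a node $\nu$. Suppose that $x$ reaches an output $o$ in the subtree at $\nu$, and that $y$ reaches no output there. Let $X$ be the path from $\nu$ to $o$, and let $X'$ be the set of nodes of the subtree that $y$ reaches. Then $x$ and $y$ disagree at exactly one node of $\Pf_x(X)\cap\Rf_y(X')$.
\end{lemma}

\begin{proof}
We use induction on the nesting depth of gates. Let $\nu^*$ be the last node of $X$ that $y$ reaches. At query nodes before $\nu^*$, the inputs agree. Gates before $\nu^*$ are open for $y$, so they add nothing to $\Rf_y(X')$. Nodes after $\nu^*$ are not in $X'$.

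The node $\nu^*$ is neither an output nor a choice node. If it is a query node, the inputs disagree there. If it is a gate, it is open for $x$ and closed for $y$, and we apply the induction hypothesis to the root of its program.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $\mathcal D$ be the set of inputs that satisfy the hypothesis. For $x\in\mathcal D$, let $F(x)=(o_1,\dots,o_t)$ be the outputs of the $t$ legs. Let $o_0$ be the starting output; if we start at the beginning, the path to $o_0$ is understood to be empty. Write $P^i_x$ for the proof that defines the resistance of the $i$-th leg, and $N^i_x$ for the refutation of that leg.

We define vectors $\phi_x$ and $\chi_x$ whose coordinates are pairs of a sequence of outputs and a query node. At the coordinate $((o_1,\dots,o_{i-1}),\nu)$, where $\nu$ has weight $w$,
\begin{itemize}
\item $\phi_x$ has the entry $1/\sqrt w$ if $\nu\in P^i_x$;
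\item $\chi_x$ has the entry $\sqrt w$ if $\nu\in N^i_x$, except that this entry is halved if $\nu$ is on the path to $o_i$.
\end{itemize}
All other entries are zero. Then $\|\phi_x\|^2\le R$ and $\|\chi_x\|^2\le W$. Let $\phi_{x,q}$ and $\chi_{x,q}$ be the restrictions to the nodes that query $q$. With $\lambda=(W/R)^{1/4}$, put
\[
 \alpha_{x,q}=\lambda\phi_{x,q}\oplus\lambda^{-1}\chi_{x,q},\qquad\beta_{x,q}=\lambda^{-1}\chi_{x,q}\oplus\lambda\phi_{x,q}.
\]
The norm conditions of Theorem~\ref{thm:adv} hold with $A=2\sqrt{RW}$.

Fix $x,y\in\mathcal D$. The $i$-th legs contribute to $\sum_{q:\,x_q\ne y_q}\langle\alpha_{x,q},\beta_{y,q}\rangle$ only if $F(x)$ and $F(y)$ share their first $i-1$ entries. Assume that they do, and let $o$ and $o'$ be their respective $i$-th entries. The contribution counts the disagreements in $P^i_x\cap N^i_y$ and in $P^i_y\cap N^i_x$, with halved entries counting $1/2$. It suffices to show that this count is $1$ if $o\ne o'$, and $0$ otherwise.

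A node through which the paths to $o$ and $o'$ pass in the same direction contributes nothing. Indeed, if it is a query node then the inputs agree there, and if it is a gate then it is open for both. This settles the case $o=o'$. Otherwise, the two paths part at a query node or at a choice node.

\emph{The paths part at a query node $\nu$.} The inputs disagree at $\nu$. So $\nu$ is not on the path to $o_{i-1}$, which both inputs follow, and it belongs to the $i$-th leg of each. It contributes $1/2+1/2$. Below $\nu$, neither input reaches the other's path, so nothing else contributes.

\emph{The paths part at a choice node.} Say that $o$ is to the left of $o'$. The rest of the path to $o'$ comes after $o$ in preorder, and so lies outside the $i$-th leg of $x$. Thus $P^i_y\cap N^i_x$ contains no disagreement.

Let $\nu$ be the first node on the path to $o$ that lies neither on the path to $o'$ nor on the path to $o_{i-1}$. The nodes before $\nu$ contribute nothing: those on the path to $o_{i-1}$ are not in the leg, and the others are choice nodes or were dealt with above. The paths to $o$ and $o_{i-1}$ can only part at a choice node, because $x$ follows both. Hence the parent of $\nu$ is a choice node on the path to $o'$ or to $o_{i-1}$, and $y$ reaches $\nu$.

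In preorder, the subtree at $\nu$ lies after $o_{i-1}$ and before $o'$. So all of its nodes that $y$ reaches belong to the $i$-th leg of $y$. None of them is an output, and none is on the path to $o'$. By Lemma~\ref{lem:one}, $P^i_x\cap N^i_y$ contains exactly one disagreement, and its entry is not halved.

The count is $1$ in both cases, and Theorem~\ref{thm:adv} gives the algorithm.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AA} S.~Aaronson and A.~Ambainis. Quantum search of spatial regions. \emph{Theory of Computing} 1:47--79, 2005.
\bibitem{APC} N.~Albin and P.~Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on graphs. \emph{The Journal of Analysis} 24:183--208, 2016.
\bibitem{AK} A.~Ambainis and M.~Kokainis. Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. \emph{STOC}, 2017. arXiv:1704.06774.
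\bibitem{AGJ} S.~Apers, A.~Gily\'en, and S.~Jeffery. A unified framework of quantum walk search. \emph{STACS}, 2021.
\bibitem{AP} S.~Apers and S.~Piddock. Elfs, trees and quantum walks. arXiv:2211.16379, 2022.
\bibitem{ARZ} S.~Apers, J.~Roland, and Y.~Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013, 2026.
\bibitem{BT} S.~Beigi and L.~Taghavi. Quantum speedup based on classical decision trees. \emph{Quantum} 4:241, 2020.
\bibitem{Bel} A.~Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.
\bibitem{Duf} R.~J.~Duffin. The extremal length of a network. \emph{J. Math. Anal. Appl.} 5:200--215, 1962.
\bibitem{JW} M.~Jarret and K.~Wan. Improved quantum backtracking algorithms using effective resistance estimates. \emph{Phys. Rev. A} 97:022337, 2018. arXiv:1711.05295.
\bibitem{KRS} G.~Konjevod, R.~Ravi, and A.~Srinivasan. Approximation algorithms for the covering Steiner problem. \emph{Random Structures \& Algorithms} 20:465--482, 2002.
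\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W.~Reichardt, R.~\v{S}palek, and M.~Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 344--353, 2011.
\bibitem{Li} W.~Li. Electrostatic limits on quantum spatial search. arXiv:2610.23560, 2026.
\bibitem{LL} C.~Y.-Y.~Lin and H.-H.~Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. \emph{Theory of Computing} 12(18), 2016.
\bibitem{Lyo} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20:2043--2088, 1992.
\bibitem{Mon} A.~Montanaro. Quantum-walk speedup of backtracking algorithms. \emph{Theory of Computing} 14(15), 2018. arXiv:1509.02374.
\bibitem{Pid} S.~Piddock. Quantum walk search algorithms and effective resistance. arXiv:1912.04196, 2019.
\bibitem{Rei} B.~W.~Reichardt. Span programs and quantum query complexity: the general adversary bound is nearly tight for every Boolean function. \emph{FOCS}, 2009.
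\bibitem{Sto} L.~Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.} 14:849--861, 1985.
\bibitem{Vih} J.~Vihrovs. Quantum search on computation trees. arXiv:2505.22405, 2025.
\bibitem{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
\end{thebibliography}

\end{document}
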